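# Sub-Sampling Actions and Functions for Reinforcement Learning with General Function Approximation

Claude

*Autonomous unpublished manuscript*

**Abstract**

The cost of exploration with general function approximation is usually measured by the eluder dimension. For function classes closed under Bellman backups, Kong et al. (2021) obtain $\widetilde O(\mathrm{poly}(DH)\sqrt K)$ regret in $K$ episodes of length $H$, with $\widetilde O(\mathrm{poly}(DH))$ policy switches and $\widetilde O(\mathrm{poly}(DH)|\mathcal A|)$ average time per episode. Their parameter $D$ includes the eluder dimension over all state-action pairs, which is exponential for ReLU networks. We prove the same three guarantees with $D$ depending only on the log-covering number of the class and on its eluder dimension over the actions *at a single state*. No cover of the state-action space is needed. Our time bound uses one more least-squares oracle, for products of two functions, and we prove that the original oracles alone cannot give such a result.

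## 1. Introduction

Reinforcement learning (RL) in a large state space needs a function class to generalize across states. Wang et al. (2020) proved $\sqrt K$ regret for classes that contain the Bellman backup of every value function. Kong et al. (2021) used online sub-sampling to keep this regret while making the switching cost and the average time per episode polylogarithmic in $K$. Later work sharpened the regret and the switching cost (Agarwal et al., 2023; Zhao et al., 2024).

All of these bounds are polynomial in the eluder dimension on $\mathcal S\times\mathcal A$. This quantity lets an adversary choose the states, and it is exponential in the input dimension even for one ReLU unit (Dong et al., 2021). We ask *whether the three guarantees of Kong et al. survive when the eluder dimension is bounded only within each state.*

We show that they do. The per-state dimension is at most the global one and at most $|\mathcal A|$, and it can be exponentially smaller than both. For example, let $f(s,a)=\langle\psi(a),\theta(s)\rangle$, with known action features $\psi(a)\in\mathbb R^k$ and a neural network $\theta$. The per-state dimension is then $\widetilde O(k)$, whatever the network and the number of actions.

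Our starting point is that the backups of bounded value functions form a convex set. A convex set with a small cover has few independent directions, even if the surrounding class has a huge eluder dimension. We find these directions by sub-sampling *functions*, and we build the exploration bonus from the functions kept. Within each state, we sub-sample *actions*.

The result has two costs. The polynomials are larger than those of earlier work when the global eluder dimension is small. The time bound also needs a stronger oracle, although Theorem 2 shows that some strengthening is unavoidable.

## 2. Preliminaries

### 2.1. Episodic Markov Decision Process

The MDP has states $\mathcal S$, a finite action set $\mathcal A$, horizon $H$, transitions $P_h$, deterministic rewards $r_h\in[0,1]$ and a fixed initial state $s_1$. Policies are deterministic and Markov. We write $z=(s,a)$, $P_hv(z)=\mathbb E_{s'\sim P_h(\cdot|z)}v(s')$ and $T=KH$, and we assume $K\ge3$. With $R(\pi)=V_1^*(s_1)-V_1^\pi(s_1)$, the regret is $\mathrm{Regret}(K)=\sum_{k=1}^KR(\pi^k)$.

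### 2.2. General Function Classes and Complexity Measures

We are given a class $\mathcal F$ of functions $\mathcal S\times\mathcal A\to[0,H+1]$. Our assumption on it is that of Kong et al. (2021).

**Assumption 1.** $r_h+P_hV\in\mathcal F$ for every $h\in[H]$ and $V:\mathcal S\to[0,H]$.

Let $\mathcal N$ be the size of a $T^{-2}$-cover of $\mathcal F$ in the sup norm, and let $L=\log(\mathcal NT/\delta)$. The *per-state eluder dimension* (see Section A) is
$$d_{\rm act}=\max\Big\{1,\ \sup_{s\in\mathcal S}\dim_E\big(\mathcal F|_{\{s\}\times\mathcal A},1/T\big)\Big\}.$$

Define $\mathcal G=(\mathcal F-\mathcal F)/H$ and $\mathcal L_h=\{P_hv:\|v\|_\infty\le1\}$. The class $\mathcal G$ is symmetric and bounded by 2. It contains $\mathcal L_h$, by Assumption 1 applied to $Hv_+$ and $Hv_-$.

Let $d$ be a known integer such that each $\mathcal L_h$ is covered by fewer than $2^d$ sup-norm balls of radius $2T^{-2}$. **One can always take $d=\lfloor\log_2\mathcal N\rfloor+1$**, since $P_hv=2(f-r_h)/H-1$ for $f=r_h+P_h[H(1+v)/2]\in\mathcal F$. For transitions of rank $k$, one can take $d=O(k\log T)$.

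### 2.3. Switching Cost

We use the global switching cost $N^{\rm gl}_{\rm switch}=\sum_{k<K}\mathbb I\{\pi^k\ne\pi^{k+1}\}$.

## 3. Computation-Efficient Algorithm via Sub-Sampling Actions and Functions

The algorithm runs in epochs with accuracy $\epsilon=1,\frac12,\frac14,\dots$. Each epoch inherits estimates $Q_h$, with greedy policy $\pi_0$, and assigns *costs*
$$c_h(s,a)=\frac{\max_{a'}Q_h(s,a')-Q_h(s,a)}{64H^2},\qquad \mathrm{Cost}(\pi)=\mathbb E_\pi\sum_hc_h(z_h).$$
It grows a distribution $p$ over policies that explores at low cost, and then refits $Q_h$. Section A gives the main loop and the values of all parameters.

### 3.1. Sub-Sampling Actions

Fix a state $s$ and a nonempty set $\mathcal A'\subseteq\mathcal A$. We build a list $Z$, initially empty. Write $N_Z(g)^2=\sum_{a\in Z}g(s,a)^2+T^{-2}$. For each $a\in\mathcal A'$ in turn:

1. For each $\lambda\in\{2^j/T:0\le j\le\lceil\log_2T\rceil\}$, maximize $\lambda g(s,a)-N_Z(g)^2$ over $\mathcal G$ to within $T^{-2}$.
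2. Append $a$ to $Z$ if some returned $g$ has $g(s,a)>2N_Z(g)$.

Finally, pad $Z$ to length $m$ with an element of $\mathcal A'$. For $\tau\in\{\epsilon,2\epsilon,4\epsilon,\dots,1\}$ and $i\in[m]$, the *rule* $a_h^{\tau,i}(s)$ is the $i$-th entry of the list for $\mathcal A'=\{a:c_h(s,a)\le\tau\}$.

The dataset for step $h$ consists of $n$ independent episodes. In each, draw $\pi\sim p$ and a fair bit $\chi$.

- If $\chi=1$, run $\pi$.
- If $\chi=0$, draw $\tau$ with probability proportional to $1/\tau$, and draw $i,i'\in[m]$ uniformly. Run $\pi$ through step $h-2$, then $a_{h-1}^{\tau,i}$, then $a_h^{\tau,i'}$, then $\pi_0$.

Record $(\chi,z_h,r_h,s_{h+1})$, and let $\nu_h$ be the law of $z_h$. To handle $h=1$, we add a dummy step 0 with one cost-free action leading to $s_1$.

### 3.2. Optimistic Planning

For $\|v\|_\infty\le1$, let $\hat f_\pm\in\mathcal F$ be the least-squares fits to the labels $r_h+Hv_\pm(s_{h+1})$, and put $\hat P_hv=(\hat f_+-\hat f_-)/H\in\mathcal G$. Starting from $U_{H+1}=0$, and using the bonus $b_h$ below, compute
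$$Y_h=\mathrm{clip}_{[0,1]}(\hat P_hU_{h+1}+b_h),\qquad U_h(s)=\max_a\,(Y_h-c_h)(s,a)\in[0,1].\tag{1}$$
If $U_1(s_1)\le H\epsilon$, exploration in this epoch stops. Otherwise the policy attaining the maxima in (1) is added to $p$.

### 3.3. Exploration Bonus

Set $b_{H-1}=b_H=0$, and fix $h\le H-2$. A *probe* of step $h+1$ is a function $u(s)=\frac12g'(s,a_{h+1}^{\tau,i}(s))$ with $g'\in\mathcal G$.

On the dataset $(\chi_i,z_i,r_i,s_i')_{i\le n}$, we identify functions of $z$ with their values at the $z_i$, and functions of $s$ with their values at the $s_i'$. Let $\langle x,y\rangle=\frac1n\sum_ix_iy_i$, with norm $\|\cdot\|$. Let $|g|_{\rm on}=\frac2n\sum_i\chi_i|g(z_i)|$, so that $|g|_{\rm on}\le2\|g\|$.

We keep features $\phi_j=\hat P_hu_j$ for $j\le\ell$, starting with $\ell=0$. For $y\in\mathbb R^n$, define
$$\mathrm{score}(y)^2=\min_{w\in\mathbb R^\ell}\|y-\phi^\top w\|^2+\sigma^2\|w\|_2^2.$$
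The score is a norm, and $\mathrm{score}(y)\le\|y\|$. The minimizer $w(y)$ is linear in $y$. Put $Sy=\phi^\top w(y)$.

In each round, draw a sparse estimate $\tilde S$ of $S$ (Section C). Then, for each rule of step $h+1$, find among its probes:

1. for each $j\le\ell$, a probe maximizing $w_j(u)$ to within 1;
2. a probe $u$ and a function $g\in\mathcal G$ maximizing, to within $\eta^2$,
$$\Phi(g,u)=\tfrac2B\langle g,u-\tilde Su\rangle-\|g\|^2.$$

If a probe found has $\mathrm{score}(\hat P_hu)>3d\eta$, append $\hat P_hu$ to the features and start another round. Otherwise let
$$W=\{w:\|w\|_1\le6MB,\ |\phi^\top w|_{\rm on}\le3\gamma\}.$$
Compute $w^1,\dots,w^\ell\in W$ such that every $w\in W$ is a linear combination of them with coefficients in $[-4,4]$. The bonus is $b_h=4\sum_j|\phi^\top w^j|$.

### 3.4. Computational Efficiency

Kong et al. (2021) assume weighted least-squares oracles for $\mathcal F$ and $\mathcal F-\mathcal F$, with cost linear in the number of examples. We also use such an oracle for
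$$\mathcal G\otimes\mathcal G=\{(z,z')\mapsto g(z)g'(z'):g,g'\in\mathcal G\}.$$
An example may leave $z'$ blank, in which case the second factor is 1. If every example does so, this is the oracle for $\mathcal F-\mathcal F$ up to scaling. Oracles are deterministic, and evaluating a returned function takes unit time.

### 3.5. Theoretical Guarantee

**Theorem 1.** *Under Assumption 1, with probability at least $1-\delta$, Algorithm 1 satisfies*
$$\mathrm{Regret}(K)=O\big(d_{\rm act}^2\,d^4H^5\sqrt{LK}\,\log^5T\big),\qquad N^{\rm gl}_{\rm switch}=O\big(d_{\rm act}^2\,d^2H^3\log^4T\big).$$
*It collects its data in $O(dH\log T)$ batches. With the oracles above, it takes $\mathrm{poly}(d_{\rm act},d,H,\log T)\cdot|\mathcal A|$ time per episode on average.*

Since $d=O(L)$ is always allowed, these bounds depend on $\mathcal F$ only through $\log\mathcal N$ and $d_{\rm act}$. The regret bound of Kong et al. is $\widetilde O(\dim_E(\mathcal F,1/T)H^2\sqrt{L\log\mathcal N_{\mathcal S\times\mathcal A}\,K})$, where $\mathcal N_{\mathcal S\times\mathcal A}$ is a covering number of the state-action space. Given these parameters, one can run whichever algorithm has the smaller bound.

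Some per-state parameter is necessary. With $H=1$ and one unknown rewarding action, we have $\log\mathcal N=O(\log(|\mathcal A|T))$, yet the regret is $\Omega(\min\{K,|\mathcal A|\})$. An additional oracle is necessary too.

**Theorem 2.** *Let $K\le2^{H-5}$ and $q\ge1$. There is a distribution over instances with two actions, satisfying Assumption 1 and $\log\mathcal N=O(H\log(qT))$, with the following property. Every algorithm that accesses $\mathcal F$ only through $q$ regression calls on $\mathcal F$ and $\mathcal F-\mathcal F$, and through evaluations of the returned functions, has expected regret at least $K/2$.*

For $q=4^H$, Theorem 1 gives $\mathrm{poly}(H)\sqrt K$ regret on these instances.

## 4. Conclusion

Under closedness, $\sqrt K$ regret, few policy switches and nearly linear running time require the eluder dimension to be small only within each state. We have not optimized the polynomial factors, and their best values for an efficient algorithm remain open.

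---

**Organization.** Section A completes the description of the algorithm, and Section B compares it with earlier work. Section C treats computation. Section D outlines the analysis, which Sections E and F carry out. Section G proves the lower bound.

## A. Missing Definitions, Parameters, and Algorithms

**Eluder dimension** (Russo & Van Roy, 2013). A point $z$ is $\lambda$-independent of $z_1,\dots,z_k$ if some $f,f'\in\mathcal F$ satisfy $\sum_i(f-f')(z_i)^2\le\lambda^2$ and $|(f-f')(z)|>\lambda$. Then $\dim_E(\mathcal F,\lambda_0)$ is the greatest length of a sequence in which, for one $\lambda\ge\lambda_0$, each point is $\lambda$-independent of those before it.

**Parameters.** Let $C_0$ be a large absolute constant. Set
$$\Lambda=\lceil\log_2T\rceil+1,\quad m=\Lambda d_{\rm act},\quad M=m\Lambda,\quad J=2dH,\quad B=7d^{3/2},$$
$$\gamma=\frac{\epsilon}{4000d^2H},\quad\alpha=\frac\gamma m,\quad\eta=\frac{\alpha}{80MB},\quad\sigma=\sqrt d\,\eta,\quad n=\Big\lceil\frac{C_0L}{\eta^2}\Big\rceil.$$

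**Algorithm 1.** Start with $Q_h\equiv0$. For $\epsilon=1,\frac12,\frac14,\dots$, define $c_h$ and $\pi_0$ from $Q_h$, and do the following for $j=1,\dots,J$.

1. Let $p$ put mass $\omega_i/J$ on $\pi_i$ for $1\le i<j$, and the remaining mass on $\pi_0$.
2. Collect a fresh dataset for each $h\in[H]$. For each dataset, draw its policies first and run equal policies consecutively.
3. Compute the bonuses and (1). Let $\pi_j$ be the maximizing policy.
4. If $U_1(s_1)\le H\epsilon$, refit and end the epoch. To refit, set $V_{H+1}=0$. For $h=H,\dots,1$, let $Q_h$ be the least-squares fit in $\mathcal F$ to $r_h+V_{h+1}(s_{h+1})$, clipped to $[0,H-h+1]$, and let $V_h=\max_aQ_h(\cdot,a)$.
5. Otherwise run $\pi_j$ for $\lceil C_0L/\epsilon\rceil$ episodes. With $\hat c$ the average total cost, set $\omega_j=H\epsilon/(H\epsilon+\hat c)$.

The algorithm halts after $K$ episodes. If fewer than $n$ episodes remain, it draws only that many policies.

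An epoch can finish only if $n\le K$. Hence there are at most $\Lambda$ epochs, at most $\Lambda$ thresholds $\tau$, and at most $M$ rules per step. Whenever a dataset is complete, $n\le K$ also gives
$$d,M\le K,\qquad 4d/T^2\le4/T\le\eta,\qquad T^{-2}\le\eta^2/C_0.\tag{2}$$

## B. Related Works and Comparisons

**RL with General Function Approximation.** Agarwal et al. (2023) and Zhao et al. (2024) obtain a sharper leading regret term than Kong et al. under an additional second-moment closedness assumption. Both use a global eluder dimension. Foster et al. (2020) use a disagreement coefficient in block MDPs. Xie et al. (2023) obtain $\sqrt K$ regret under coverability, using optimization over all steps jointly. Agarwal and Zhang (2022) give sample complexity bounds for posterior sampling under per-state linear structure in the actions.

**Low-Rank MDPs.** Modi et al. (2024) and Mhammedi et al. (2023) give model-free PAC algorithms with min-max oracles. Uehara et al. (2022) and Huang and Cheng (2026) give PAC algorithms that fit a class of transition models. All four have sample complexity polynomial in $|\mathcal A|$.

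**Oracles.** Regression on two contexts goes back to Misra et al. (2020). Rohatgi and Foster (2025) show that its realizable form is necessary and sufficient for reward-free exploration in block MDPs, under a regularity condition. Our oracle is stronger, since it minimizes over arbitrary data. Theorem 2 adapts the open-loop indistinguishability idea of Golowich et al. (2024) to exact weighted regression on $\mathcal F-\mathcal F$.

**Borrowed Techniques.** Section 3.1 applies the sensitivity test of Kong et al. within one state, and its lists play the role of the action spanners of Zhu et al. (2022). Section 3.3 combines the greedy choice of test functions in Modi et al. with the ridge leverage scores of Cohen et al. (2016). Two consecutive random actions appear in Uehara et al. Huang and Cheng use an $\ell_1$-constrained bonus and charge only the first uncertain step. Gap-weighted policy covers appear in Foster et al. (2021), and Lemma 7 follows the induction of Simchi-Levi and Xu (2022).

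## C. Computational Efficiency

**Oracle calls.** Up to a constant, every search in Section 3 maximizes an expression
$$\sum_i\beta_ig(z_i)g'(z_i')-\sum_j\beta_j'g(z_j)^2$$
with $\beta'_j\ge0$, where some $z_i'$ may be blank. Give example $(z_i,z_i')$ weight $\zeta$ and label $\beta_i/(2\zeta)$. Give example $(z_j,\text{blank})$ weight $\beta'_j$ and label 0. The squared loss is a constant, minus the objective, plus $\zeta\sum_i(g(z_i)g'(z_i'))^2$. For small $\zeta$, one call therefore meets any required tolerance.

**The estimate $\tilde S$.** Factoring the regularized Gram matrix of the features gives $Sy=\sum_{j\le\ell}o_j\langle o_j,y\rangle$ with $\|o_j\|\le1$. Let $\bar o_j=\frac1n\sum_t|o_{jt}|\le1$. For each $(i,j)$, draw $n_{ij}=\lceil o_{ji}^2\rceil$ independent indices $t$ with probabilities proportional to $|o_{jt}|$. In coordinate $i$, replace $\langle o_j,y\rangle$ by the average of $\bar o_j\,\mathrm{sign}(o_{jt})y_t$ over these indices. This defines an unbiased $\tilde S$ with at most $2n\ell$ nonzero entries.

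**The vectors $w^j$.** We use the exchange method of Awerbuch and Kleinberg (2008). Start from the coordinate vectors scaled by $\eta$, which lie in $W$. For each position, find $w\in W$ maximizing the absolute determinant to within a factor of 2, and exchange if this doubles the determinant. There are $O(d\log T)$ exchanges. At the end, Cramer's rule bounds all coefficients by 4. Each maximization has $\ell<d$ variables (Proposition 1) and a separation oracle costing $O(nd)$. The ellipsoid method solves it in time $n\,\mathrm{poly}(d,\log T)$.

**Total time.** A list takes $|\mathcal A|\Lambda$ calls of size at most $m+1$. A dataset takes $O(n\Lambda)$ lists, $O(d^2M)$ calls of size $O(nd)$, and $n|\mathcal A|\,\mathrm{poly}(d,M)$ further arithmetic. Playing an episode takes $O(H|\mathcal A|d^2)$ operations and at most two lists. The datasets hold at most $K$ records in total, which gives the time bound of Theorem 1.

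## D. Proof Sketch

**Moving errors back two steps.** A regression error at step $h$ is charged to the costs of two actions and to a nonnegative sum of probes at step $h-1$ (Lemma 4). Using one threshold $\tau$ for both actions is what preserves the $\sqrt K$ rate.

**Optimism.** The bonus at step $h-2$ dominates the backup of these probes, up to another error of the same kind (Proposition 1). That error is moved back in turn, and the bound on it does not grow (Lemma 5).

**Termination.** One pigeonhole argument (Lemma 1) bounds both the number of features and the number of policies.

## E. Properties of Sub-Sampling

**Lemma 1.** *For any $q_1,\dots,q_d\in\mathcal L_h$, some nonzero $\theta\in\{-1,0,1\}^d$ satisfies $\|\sum_j\theta_jq_j\|_\infty\le4d/T^2$.*

*Proof.* The $2^d$ functions $\frac1d\sum_{j\in I}q_j$, for $I\subseteq[d]$, lie in $\mathcal L_h$. Two of them lie in one ball of radius $2T^{-2}$. Subtract them. □

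**Lemma 2.** *At most $m$ actions are appended in Section 3.1. The final list $a_1,\dots,a_m$ satisfies, for all $g\in\mathcal G$ and $a\in\mathcal A'$,*
$$|g(s,a)|\le3\Big(\sum_ig(s,a_i)^2\Big)^{1/2}+3/T.$$

*Proof.* Suppose $g$ causes $a$ to be appended. Then $N_Z(g)<1$, so some grid point $\lambda$ satisfies $N_Z(g)\le\lambda<2N_Z(g)<g(s,a)$. Thus $(s,a)$ is $H\lambda$-independent of the earlier entries. Each of the $\Lambda$ grid points accounts for at most $d_{\rm act}$ entries.

The inequality is trivial for appended actions. Suppose $a$ is rejected, fix $g$, and let $N=N_Z(g)$ at that time. We show $g(s,a)\le3N$. This suffices, because $\mathcal G$ is symmetric and $Z$ only grows.

We may assume $N\le1$ and choose a grid point $\lambda\in[N,2N)$. The function $\tilde g$ returned for $\lambda$ has objective at most $2\lambda N_Z(\tilde g)-N_Z(\tilde g)^2\le\lambda^2$. Hence $\lambda g(s,a)\le\lambda^2+2N^2\le3\lambda N$. □

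We say that a function $e$ has *size at most $x$* at step $h$ if, for finitely many $g_j\in\mathcal G$ and $\lambda_j\ge0$,
$$|e|\le\sum_j\lambda_j|g_j|\ \text{ pointwise},\qquad\sum_j\lambda_j\big(\|g_j\|_{L_2(\nu_h)}+1/T\big)\le x.$$
Size is subadditive, homogeneous and monotone in $|e|$.

For the next lemma, regard $V_{h+1}$ from step 4 of Algorithm 1 as computed in every iteration. Let $\mathcal V$ consist of $U_{h+1}$, $V_{h+1}/H$ and the probes of step $h+1$. Put $\xi_v=(v(s_i')-P_hv(z_i))_{i\le n}$.

**Lemma 3.** *For each complete dataset, with probability at least $1-\delta/(3K)$, the following hold for all $v\in\mathcal V$, all $g,g_1,\dots,g_d\in\mathcal G$ and all $w\in\mathbb R^d$.*

*(a) $|\langle\sum_jw_jg_j,\xi_v\rangle|\le\sigma\big(\|\sum_jw_jg_j\|^2+\sigma^2\|w\|_2^2\big)^{1/2}$.*

*(b) $\|g\|_{L_2(\nu_h)}\le2\|g\|+\eta/8$, and $\big||g|_{\rm on}-\mathbb E_p|g(z_h)|\big|\le\eta$.*

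*(c) Each of $(\hat f_\pm-r_h)/H-P_hv_\pm$ has size and norm $\|\cdot\|$ at most $\eta/2$. So $\hat P_hv-P_hv$ has size and norm at most $\eta$.*

*(d) The first $d$ draws of $\tilde S$ satisfy $|\langle g,(\tilde S-S)v\rangle|\le\sigma\|g\|+\sigma^2$.*

*Proof.* The functions $U_{h+1}$ and $V_{h+1}$ come from other datasets, so we condition on them. Then $\mathcal G$, $\mathcal V$ and $\{v_\pm:v\in\mathcal V\}$ have $2T^{-2}$-covers of size $e^{O(L)}$. Below, $C$ denotes absolute constants that do not depend on $C_0$.

Given the $z_i$, the coordinates of $\xi_v$ are independent, centered and bounded by 2. Let $k\in\{1,d\}$. Apply Hoeffding's inequality on a $\frac12$-net, of size at most $5^k$, of the unit sphere in the span of $k$ cover elements. A union bound and rounding to the covers give
$$\Big|\Big\langle\sum_{j\le k}w_jg_j,\xi_v\Big\rangle\Big|\le C\sqrt{kL/n}\,\Big\|\sum_{j\le k}w_jg_j\Big\|+C\sqrt k\,T^{-2}\|w\|_2,\tag{3}$$
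and the same for $v_\pm$. Taking $k=d$ and using (2) proves (a).

On the cover, Bernstein's inequality gives $\|g\|^2_{L_2(\nu_h)}\le2\|g\|^2+CL/n$. Hoeffding's inequality bounds the deviation of $|g|_{\rm on}$ from its mean $\mathbb E_p|g(z_h)|$ by $C\sqrt{L/n}$. Rounding gives (b).

Each error $g$ in (c) belongs to $\mathcal G$ by Assumption 1. Optimality of the fit gives $\|g\|^2\le2\langle g,\xi_{v_\pm}\rangle$. By (3) with $k=1$, we get $\|g\|\le\eta/16$. Now (b) and (2) give (c).

For (d), condition on the data and the current features. Then $\langle g,\tilde Sv\rangle$ is a sum of independent terms, $n_{ij}$ of which are bounded by $|g(z_i)o_{ji}|/(nn_{ij})$ for each $(i,j)$. The squares of these bounds sum to at most $d\|g\|^2/n$. Hoeffding's inequality gives a deviation of at most $C\sqrt{dL/n}\,\|g\|$ on the covers. Both bilinear forms have total absolute coefficient at most $d$, so rounding adds at most $CdT^{-2}\le\sigma^2$. □

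From now on we assume these events.

**Proposition 1.** *The procedure of Section 3.3 stops with $\ell<d$, and its bonus has two properties.*

1. *If $u\ge0$ is a sum of at most $6M$ probes and $\mathbb E_pu(s_{h+1})\le\gamma$, then $(P_hu-b_h)_+$ has size at most $\alpha$.*
2. *There are $q_{h,1},\dots,q_{h,\ell}\in6MB\,\mathcal L_h$ with $\mathbb E_p|q_{h,j}(z_h)|\le4\gamma$ such that $b_h-4\sum_j|q_{h,j}|$ has size at most $d\alpha$.*

*Proof.* Write $P=P_h$.

**Termination.** Suppose $d$ features are appended. Apply Lemma 1 to $Pu_1,\dots,Pu_d$, and let $j$ be the last index with $\theta_j\ne0$. When $\phi_j$ was appended, its score was at most
$$\Big\|\sum_i\theta_i\phi_i\Big\|+\sigma\sqrt d\le(d\eta+\eta)+d\eta\le3d\eta.$$
This contradicts the rule for appending.

**Coefficients.** In the last round, every probe found has $\mathrm{score}(Pu)\le4d\eta$, by Lemma 3(c). Hence
$$\|w(Pu)\|_2\le4\sqrt d,\qquad\|(I-S)Pu\|\le4d\eta.\tag{4}$$
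For any probe $u$, the normal equations for $w=w(\xi_u)$ give $\langle\phi^\top w,\xi_u\rangle=\|\phi^\top w\|^2+\sigma^2\|w\|_2^2$. By Lemma 3(a),
$$\|w(\xi_u)\|_2\le1,\qquad\|S\xi_u\|\le\sigma.\tag{5}$$
Comparing $u$ with the probe found in the first search gives $w_j(Pu)\le4\sqrt d+3\le7\sqrt d$. The same holds for $-u$. So every probe satisfies $1+\|w(Pu)\|_1\le B$.

**Residuals.** Write $u-\tilde Su=(I-S)Pu+\xi_u-S\xi_u+(S-\tilde S)u$. By Lemma 3(a), Lemma 3(d) and (5), the last three terms have total inner product with $g$ at most $3\sigma\|g\|+2\sigma^2$ in absolute value. Therefore
$$\Big|\Phi(g,u)-\tfrac2B\langle g,(I-S)Pu\rangle+\|g\|^2\Big|\le\eta\|g\|+\eta^2.\tag{6}$$
By (4), each pair found in the second search has $\Phi\le3\eta\|g\|-\|g\|^2+\eta^2\le4\eta^2$. So every pair has $\Phi\le5\eta^2$.

Now fix a probe $u$, and let $w=w(Pu)$ and $g=P(u-\sum_jw_ju_j)/B$. The coefficient bound gives $g\in\mathcal L_h\subseteq\mathcal G$. Moreover,
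$$Pu-\phi^\top w=Bg+\sum_jw_j(Pu_j-\phi_j),$$
and the last sum has norm and size at most $B\eta$. Thus (6) gives $\|g\|^2-3\eta\|g\|-\eta^2\le5\eta^2$, so $\|g\|\le5\eta$. Using Lemma 3(b), $Pu-\phi^\top w$ has norm at most $6B\eta$ and size at most $12B\eta$.

**Property 1.** Sum over the probes that make up $u$. This gives $w$ with $\|w\|_1\le6MB$ such that $Pu-\phi^\top w$ has size at most $\alpha$ and $|Pu-\phi^\top w|_{\rm on}\le\alpha$. Since $Pu/(6M)\in\mathcal G$, Lemma 3(b) gives $|Pu|_{\rm on}\le\gamma+6M\eta$. So $w\in W$, and hence $|\phi^\top w|\le b_h$ pointwise.

**Property 2.** Put $q_{h,j}=\sum_iw_i^jPu_i$. Then $q_{h,j}-\phi^\top w^j$ has norm and size at most $6MB\eta\le\alpha/12$, which gives the size bound. Lemma 3(b), applied to $q_{h,j}/(6MB)$, gives $\mathbb E_p|q_{h,j}|\le3\gamma+\alpha/6+\alpha/12\le4\gamma$. □

## F. Proof of Theorem 1

### F.1. Analysis of the Optimistic Planning

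Along a trajectory, we abbreviate $c_h(z_h)$ to $c_h$, and likewise for other functions.

**Lemma 4.** *Let $e:\mathcal S\times\mathcal A\to[0,1]$ have size at most $x=2d\alpha$ at step $h$. There is a function $u\ge0$ with $\mathbb E_pu(s_{h-1})\le\gamma$ such that, for every policy $\pi$,*
$$\mathbb E_\pi\big[e(z_h)-\tfrac14(c_{h-1}+c_h)\,\big|\,s_{h-1}\big]\le\epsilon/4+u(s_{h-1}).$$
*For $h\ge2$, it is a sum of at most $6M$ probes of step $h-1$.*

*Proof.* Take $g_j,\lambda_j$ from the definition of size, and set
$$\rho_\tau(s)=3\sum_j\lambda_j\Big(\sum_{i'}g_j(s,a_h^{\tau,i'}(s))^2\Big)^{1/2},\qquad v_\tau=\min\{1,8\rho_\tau^2/\tau\},$$
$$u(s)=3\sum_{\tau,i}P_{h-1}v_\tau(s,a_{h-1}^{\tau,i}(s)).$$
For $h\ge2$ we have $P_{h-1}v_\tau\in\mathcal G$, so $u$ is a sum of at most $6M$ probes.

If $c_h\le\tau$, Lemma 2 gives $e\le\min\{1,\rho_\tau\}+3x\le\tau/8+v_\tau+3x$. The least threshold $\tau\ge\max\{c_{h-1},c_h\}$ is at most $\epsilon+2(c_{h-1}+c_h)$. Hence
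$$e(z_h)-\tfrac14(c_{h-1}+c_h)\le\epsilon/8+3x+\sum_\tau\mathbb I\{c_{h-1}\le\tau\}v_\tau(s_h).$$
Apply Lemma 2 to the nonnegative functions $P_{h-1}v_\tau$; at the dummy step its inequality is trivial. The last sum then has conditional expectation at most $u(s_{h-1})+3\Lambda/T$. Since $3x+3\Lambda/T\le7d\alpha\le\epsilon/8$, the inequality follows.

It remains to bound the mean of $u$. Let $\mathbb E_{\tau,i}$ average over $s_h$ when $\pi\sim p$ is followed by the rule $a_{h-1}^{\tau,i}$. In the dataset, each triple $(\tau,i,i')$ is used with probability at least $\epsilon/(4\tau m^2)$. Minkowski's inequality therefore gives
$$\sum_{\tau,i}\tau^{-1}\mathbb E_{\tau,i}\rho_\tau^2\le36m^2x^2/\epsilon.$$
So $\mathbb E_pu=3\sum_{\tau,i}\mathbb E_{\tau,i}v_\tau\le864m^2x^2/\epsilon=3456d^2\gamma^2/\epsilon\le\gamma$. □

For $h\in\{1,2\}$, the state $s_{h-1}$ is fixed, so $u(s_{h-1})\le\gamma$ under every policy.

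**Lemma 5.** *Suppose $U_1(s_1)\le H\epsilon$. If $e:\mathcal S\times\mathcal A\to[0,1]$ has size at most $\eta$ at step $t$, then every $\pi$ satisfies $\mathbb E_\pi e(z_t)\le2(H\epsilon+\mathrm{Cost}(\pi))$.*

*Proof.* Put $u_H=u_{H+1}=0$. For $h=H,\dots,1$, define
$$X_h=P_h(U_{h+1}+u_{h+1})+\mathbb I\{h=t\}e,\qquad e_h=(\min\{1,X_h\}-Y_h)_+.$$
Clipping is monotone and 1-Lipschitz, so
$$e_h\le|P_hU_{h+1}-\hat P_hU_{h+1}|+(P_hu_{h+1}-b_h)_++\mathbb I\{h=t\}e.$$
By Lemma 3(c) and Proposition 1, $e_h$ has size at most $2\eta+\alpha\le2d\alpha$. Let $u_{h-1}$ be the function that Lemma 4 assigns to $e_h$. It meets the hypotheses of Proposition 1 at step $h-2$, so the construction continues.

Along a trajectory of $\pi$, (1) gives $U_h\ge\min\{1,X_h\}-e_h-c_h$. Let $\kappa$ be the first $h$ with $X_h(z_h)>1$, or $\infty$ if there is none. Multiply by $\mathbb I\{\kappa\ge h\}$, take expectations and sum over $h$:
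$$U_1(s_1)\ge\Pr(\kappa\le H)+\mathbb E[\mathbb I\{\kappa>t\}e(z_t)]+\sum_h\mathbb E[\mathbb I\{\kappa>h\}u_{h+1}]-\sum_h\mathbb E[\mathbb I\{\kappa\ge h\}e_h]-\mathrm{Cost}(\pi).$$
The first two terms sum to at least $\mathbb E_\pi e(z_t)$.

The event $\{\kappa\ge h\}$ is contained in $\{\kappa>h-2\}$, which is determined by $z_1,\dots,z_{h-2}$. By the Markov property and Lemma 4,
$$\mathbb E[\mathbb I\{\kappa\ge h\}e_h]\le\mathbb E[\mathbb I\{\kappa>h-2\}u_{h-1}]+\epsilon/4+\tfrac14\mathbb E[c_{h-1}+c_h].$$
For $h\ge3$, the term with $u_{h-1}$ cancels against the sum above. For $h\le2$, it is at most $\gamma$. Hence $\mathbb E_\pi e(z_t)\le U_1(s_1)+H\epsilon/4+2\gamma+\frac32\mathrm{Cost}(\pi)$. □

The total cost of an episode lies in $[0,1]$. By Bernstein's inequality, each estimate in step 5 satisfies $|\hat c-\mathrm{Cost}(\pi_j)|\le(\epsilon+\mathrm{Cost}(\pi_j))/2$ with probability at least $1-\delta/(3K)$. We assume these events too. They give
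$$\tfrac12H\epsilon\le\omega_j\,(H\epsilon+\mathrm{Cost}(\pi_j))\le2H\epsilon.\tag{7}$$

**Lemma 6.** *No epoch completes $J$ iterations without passing the test in step 4.*

*Proof.* Consider an iteration $j$ with $U_1(s_1)>H\epsilon$. Put
$$e_h=\Big(Y_h-P_hU_{h+1}-4\sum_i|q_{h,i}|\Big)_+\in[0,1],$$
where the sum is empty for $h\ge H-1$. By Lemma 3(c) and Proposition 1, $e_h$ has size at most $\eta+d\alpha\le2d\alpha$. Let $u_{h-1}$ be given by Lemma 4.

Along $\pi_j$ we have $U_h=Y_h-c_h$. Telescoping gives
$$H\epsilon+\mathrm{Cost}(\pi_j)<\mathbb E_{\pi_j}\sum_h\Big(4\sum_i|q_{h,i}|+e_h\Big).$$
Bounding the terms $e_h$ by Lemma 4 yields
$$\tfrac12(H\epsilon+\mathrm{Cost}(\pi_j))\le\sum_{h\le H-2}\mathbb E_{\pi_j}\Big[4\sum_i|q_{h,i}|+P_hu_{h+1}\Big].$$
The right side involves at most $dH$ functions. Each lies in $6MB\,\mathcal L_h$ for its step $h$ and has mean absolute value at most $4\gamma$ under $p$. By (7) and the definition of $p$, one of them, denoted $q^j$, satisfies
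$$\omega_j\mathbb E_{\pi_j}|q^j|\ge\frac{\epsilon}{16d},\qquad\sum_{1\le i<j}\omega_i\mathbb E_{\pi_i}|q^j|\le4J\gamma.$$

Suppose all $J=2dH$ iterations fail the test. Then $2d$ of the functions $q^j$ belong to the same step. Restrict to these indices and write $a_{ij}=\omega_i\mathbb E_{\pi_i}|q^j|$. The entries with $i<j$ sum to at most $8dJ\gamma$. So at least $d$ indices $i$ have $\sum_{j>i}a_{ij}\le8J\gamma$.

Apply Lemma 1 to $d$ such indices. By (2), it gives $\|\sum_j\theta_jq^j\|_\infty\le6MB\eta\le\gamma$. For the first $i$ with $\theta_i\ne0$,
$$\frac{\epsilon}{16d}\le a_{ii}\le\gamma+\sum_{j>i}a_{ij}\le9J\gamma=\frac{18\epsilon}{4000d},$$
which is a contradiction. □

### F.2. Regret Decomposition

Let $G(\pi)=64H^2\,\mathrm{Cost}(\pi)$ be the expected sum of estimated gaps along $\pi$.

**Lemma 7.** *In the epoch with accuracy $\epsilon$, every $\pi$ satisfies*
$$R(\pi)\le2G(\pi)+64H^3\epsilon,\qquad G(\pi)\le2R(\pi)+64H^3\epsilon.$$

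*Proof.* In the first epoch, $G=0$ and $R\le H$. Assume the claim for an epoch that ends with estimates $Q_h,V_h$, and let $G'$ be the resulting sum of gaps.

The function $e_h=|Q_h-r_h-P_hV_{h+1}|/H$ takes values in $[0,1]$. Clipping cannot increase the regression error, so $e_h$ has size at most $\eta$ by Lemma 3(c). Lemma 5 and the induction hypothesis give
$$H\sum_h\mathbb E_\pi e_h\le2H^3\epsilon+G(\pi)/32\le4H^3\epsilon+R(\pi)/16.$$
Let $y=V_1(s_1)-V_1^*(s_1)$. Telescoping gives
$$y+R(\pi)=G'(\pi)+\sum_h\mathbb E_\pi[Q_h-r_h-P_hV_{h+1}].$$
Taking $\pi=\pi^*$ shows $y\ge-4H^3\epsilon$. Taking the new greedy policy, for which $G'=0$, shows $y\le4H^3\epsilon$. Thus $|R(\pi)-G'(\pi)|\le8H^3\epsilon+R(\pi)/16$ for all $\pi$. This implies both inequalities with $\epsilon/2$ in place of $\epsilon$. □

*Proof of Theorem 1.* The regret bound is trivial if $L>K$, so assume $L\le K$.

By (7), $\mathbb E_{\pi\sim p}\mathrm{Cost}(\pi)\le2H\epsilon$. The two exploratory actions add at most $2\mathbb E\tau\le2\Lambda\epsilon$. By Lemma 7, each policy drawn for a dataset has expected suboptimality $O(H^3\Lambda\epsilon)$. By Bernstein's inequality, a dataset of $n'\le n$ episodes contributes regret $O(n'H^3\Lambda\epsilon+HL)$, with probability at least $1-\delta/(3K)$. There are at most $K$ datasets and $K$ cost estimates, so all our events hold together with probability at least $1-\delta$.

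By Lemma 6, an epoch has at most $JH$ datasets. They contain at most $\min\{K,JHn\}\le\sqrt{KJHn}$ episodes, and
$$\epsilon\sqrt{JHn}=O\big(d_{\rm act}^2d^4H^2\Lambda^3\sqrt L\big).$$
Multiplying by $H^3\Lambda\sqrt K$ and summing over at most $\Lambda$ epochs gives the stated bound.

The remaining terms are smaller. The terms $HL$ sum to $O(dH^3\Lambda\sqrt{LK})$. Step 5 runs only when $n\le K$, so each run has $O(L/\epsilon)=O(\sqrt{LK})$ episodes. These runs contribute $O(dH^2\Lambda\sqrt{LK})$ in total.

A dataset uses at most $J(1+m^2\Lambda)$ distinct policies, each in one consecutive block. So the switching cost is $O(\Lambda\cdot JH\cdot Jm^2\Lambda)=O(d_{\rm act}^2d^2H^3\Lambda^4)$. Each iteration uses at most two batches, and Section C bounds the time. □

## G. Proof of Theorem 2

**The instances.** The actions are $0$ and $1$. The states are $s_1$ and disjoint layers $\mathcal X_2,\dots,\mathcal X_H$, each of size $X$, a large multiple of $2^H$. Let $N=16qH$. For each layer $h$ and each *key* $i\in[N]$, draw an independent map $D_{h,i}:\mathcal X_h\to\{0,1,\dagger\}$. It is uniform among maps taking each of the values 0 and 1 on exactly $2^{1-h}X$ states. Draw the true keys $i_h\in[N]$ uniformly and independently.

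A state $s\in\mathcal X_h$ is *live* if $D_{h,i_h}(s)\ne\dagger$, and action $a$ is *correct* there if $a=D_{h,i_h}(s)$. Both actions are correct at $s_1$. At step $h<H$, a correct action leads to a uniform live state of the next layer. Any other action leads to a uniform non-live state. The only nonzero reward is 1, for a correct action at step $H$. All unspecified transitions go to $s_1$. Thus $V_1^*(s_1)=1$.

Let $\mathcal F$ consist of the functions into $[0,H+1]$ that are constant at $s_1$ and have the following form on each layer $h$. For some key $i$, they take one value where $a=D_{h,i}(s)$ and one value elsewhere. Assumption 1 holds, and $\log\mathcal N=O(H\log(qT))$.

Regression on $\mathcal F$ or $\mathcal F-\mathcal F$ splits across layers and returns at most two keys per layer. The oracle breaks ties within each layer by a fixed order.

**Modified experiments.** In experiment 0, the algorithm is shown zero rewards, and the oracle omits all true keys. Experiment $h$ is the same, except that the oracle keeps $i_h$. Couple these experiments with the real run. They all agree until the real run returns a true key or pays a reward.

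Consider a layer whose true key is omitted. Its true map affects the experiment only through its values at the at most $K$ states visited. Reveal these values as they are needed. Up to a total variation error that vanishes as $X\to\infty$, each state shown is uniform in the layer, whether or not it is live. At a live state, the correct action is a fresh fair bit that the algorithm does not see.

In experiment $h$, the agent therefore reaches a live state of layer $h$ with probability $2^{2-h}$, independently of everything it has seen. This equals the fraction of live states. So the state at layer $h$ is uniform, whatever $i_h$ is. Hence, in the limit, the algorithm's view is independent of $i_h$, and the oracle returns $i_h$ with probability at most $2q/N+o(1)$.

In experiment 0, each episode earns a hidden reward with probability $2^{1-H}+o(1)$. By the coupling, the real run returns a true key or pays a reward with probability at most
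$$2qH/N+K2^{1-H}+o(1)\le\tfrac18+\tfrac1{16}+o(1).$$
For large $X$ this is less than $\frac12$. The expected total reward is then at most $K/2$, so the expected regret is at least $K/2$. □
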